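# ARBITRARILY SLOW CONVERGENCE OF A VALUE ITERATION IN PLANAR CONTROLLED DIFFUSION PROCESSES WITH STOPPING

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns Yoshida's value iteration, which alternates the exact solution of an optimal stopping problem with a greedy improvement of the control. We treat time-homogeneous uniformly elliptic diffusions in the plane with bounded data, derivatives being taken almost everywhere. The iteration converges if the stopping reward is uniformly continuous and locally $C^{1,1}$ outside a closed null set. If the reward has a Lipschitz gradient, the error decays at least like a negative power of the number of steps.

Our main result is that no weaker modulus of continuity of the gradient yields any rate at all. For each such modulus and each null sequence we construct a problem for Pucci's operator in which the iteration, started from a fixed constant control, has mean and maximal errors above that sequence.

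## 0. Introduction

Yoshida [16] introduced an iteration for problems of combined control and stopping. He proved its convergence, with no rate, under two assumptions: (I) every control has a classically differentiable reward function, and (II) the derivatives of the iterates up to the second order are locally uniformly bounded.

Without stopping, this is Howard's policy iteration, for which rates are now known. Kerimkulov, Šiška and Szpruch [6] proved geometric convergence for uncontrolled diffusion coefficients. Tran, Wang and Zhang [14] treated an entropy-regularized version with a small control in the diffusion. Miao [10] obtained Sobolev convergence for controlled diffusion in one dimension and for special matrices. Wang and Zhou [15] proved convergence in every dimension when the evaluation equations are solvable, and an algebraic rate under Lipschitz and comparability conditions.

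The slow examples known to us are families of finite problems of growing size. Fearnley [4] gave such a family of decision processes. Reisinger and Witte [13] and Papadopoulos and Hintermüller [11] studied discretized obstacle problems in which stopping is handled as one more action, so that the free boundary moves slowly. Yoshida's iteration avoids that obstruction, since it solves each stopping problem exactly.

We ask how far his theorem can be improved for time-homogeneous problems in the plane. The answer depends on the stopping reward $f$.

* If $f$ is uniformly continuous and locally $C^{1,1}$ outside a closed null set, the iteration converges without (I) and (II) (Theorem 1).
* If $\nabla f$ is Lipschitz, the error is $O(n^{-\theta})$ for some $\theta>0$, for every bounded Borel running reward (Theorem 2).
* If $\nabla f$ is only required to have a modulus $\omega$ with $\omega(s)/s\to\infty$ as $s\to0$, the convergence can be arbitrarily slow (Theorem 3). This happens with coefficients independent of the state, zero drift, any discount rate, a $C^2$ running reward and one fixed constant initial control, however ties are broken.

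Thus there is no rate even for rewards that are $C^{1,\beta}$ for every $\beta<1$. We do not determine the best $\theta$ in Theorem 2.

The example works as follows. The actions are the matrices $I\le\gamma\le4I$, the stopping reward is close to $-|x|^2/2$, and the running reward net of discounting is $3$. The action $I$ gains at rate $1$, while $\mathrm{diag}(1,4)$ and $\mathrm{diag}(4,1)$ lose at rate $2$. Suppose that the reward function of $\mathrm{diag}(1,4)$ is held up along closely spaced vertical lines. It sags between them with Hessian $\mathrm{diag}(1,-1)$, so the greedy action is $\mathrm{diag}(4,1)$. Horizontal lines send the iteration back again. To keep this cycle going, a new family of lines must appear at each step. We make the lines out of very thin spikes of $f$. A spike has no effect at a distance until the iteration has built an attracting control around it, and this takes a prescribed number of steps.

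Several ingredients are borrowed. Radial operators whose diffusions hit a point go back to Gilbarg and Serrin [5]. That many small obstacles can act as a solid one is classical; see Rauch and Taylor [12]. In Section 3, the use of a growth estimate to pass from small increments to small residuals follows [10] and [15], and the contact set argument is Alexandrov's.

Section 1 lists the facts on diffusions that we need. Section 2 defines the problem and the iteration. Section 3 proves the two positive results. Section 4 analyses three local problems, and Section 5 assembles them into the example.

## 1. Controlled Diffusion Processes

The action space $G$ is a compact metric space. The coefficients $\sigma(\gamma,x)$ and $b(\gamma,x)$ are bounded and continuous on $G\times\mathbb R^2$, and $a=\sigma\sigma^*$ is uniformly positive definite. A control is a Borel map $u:\mathbb R^2\to G$, and $U$ is the set of controls. We fix $\alpha>0$ and put
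$$B^uv=\tfrac12a(u(x),x):\nabla^2v+b(u(x),x)\cdot\nabla v-\alpha v .$$
Here $M:M'=\operatorname{tr}(MM')$ and $|M|^2=M:M$ for symmetric matrices. We write $D(z,r)$ for an open disc, $|\Gamma|$ for Lebesgue measure, $\tau_O$ for the exit time from $O$, and $K$ for constants which may change from line to line.

The following facts are known. Their constants are independent of the control, the starting point and $z$.

**LEMMA 1.**

(i) (Krylov [7, 8]) *The equation $dX=\sigma(u(X),X)\,dw+b(u(X),X)\,dt$ has a weak solution, which is unique in law and strong Markov. Itô's formula holds, after localization, for functions in $W^{2,2}_{loc}$.*

(ii) ([8], Chapter 2) *For bounded open $O$,*
$$E\int_0^{\tau_O}|\phi(X_t)|\,dt\le K_O\|\phi\|_{L^2(O)},\qquad E\int_0^\infty e^{-\alpha t}|\phi(X_t)|\,dt\le K\sup_z\|\phi\|_{L^2(D(z,1))}.$$

(iii) (Campanato [1], in interior form) *There is $p>2$, depending only on the ellipticity constants, such that for $s\in\{2,p\}$ and $v\in W^{2,s}(D(z,2r))$*
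$$\|v\|_{W^{2,s}(D(z,r))}\le K_r\big(\|B^uv\|_{L^s(D(z,2r))}+\|v\|_{L^s(D(z,2r))}\big).$$
*This also holds with $\alpha=0$.*

(iv) (Evans [2], Fabes and Stroock [3]) *There is $\nu\ge1$, depending only on the ellipticity constants, such that if $b=0$, $X_0=z$ and $\Gamma\subset D(z,r)$, then*
$$|\Gamma|^\nu\le K_rE\int_0^{\tau_{D(z,2r)}}1_\Gamma(X_t)\,dt .$$

Let $v\in W^{2,p}(D(z,2r))$ be nonnegative, and suppose that $B^uv\le-t1_\Gamma+\phi$, where $t>0$ and $\Gamma\subset D(z,r)$. Apply Itô's formula to the process with the drift removed, treating the lower order terms as part of $\phi$. Then (ii) and (iv) give
$$t|\Gamma|^\nu\le K_r\big(v(z)+\|v\|_{W^{1,2}(D(z,2r))}+\|\phi\|_{L^2(D(z,2r))}\big).\tag{1}$$

We also recall that functions in $W^{2,p}_{loc}$ are $C^1$ and twice differentiable a.e., and that the derivatives of two of them agree a.e. on the set where the functions agree.

## 2. Optimization Problems and the Iteration

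For bounded Borel functions $f$ and $C$ let
$$V^u(x)=\sup_\tau E^{u,x}\Big[e^{-\alpha\tau}f(X_\tau)+\int_0^\tau e^{-\alpha t}C(X_t)\,dt\Big],\qquad V^*=\sup_{u\in U}V^u ,$$
where $\tau$ ranges over stopping times. The associated free boundary problem is
$$\max\{B^uV+C,\ f-V\}=0\quad\text{a.e.}\tag{2}$$

**DEFINITION.** A stopping reward $f$ is *admissible* if it is bounded and uniformly continuous, and belongs to $W^{2,\infty}_{loc}(\mathbb R^2\setminus S)$ for some closed null set $S$.

**LEMMA 2.** *Let $f$ be admissible.*

(i) *Any bounded solution of (2) in $W^{2,p}_{loc}(\mathbb R^2)$ equals $V^u$.*

(ii) *If $f\in W^{2,\infty}(\mathbb R^2)$, then $V^u$ solves (2) and is bounded in $W^{2,p}(D(z,1))$ uniformly in $u$ and $z$.*

(iii) *In general $V^u$ is continuous, is of class $W^{2,p}_{loc}$ on $(\mathbb R^2\setminus S)\cup\{V^u>f\}$, and solves (2).*

(iv) *Let $O$ be open, and let $\overline V\in W^{2,p}_{loc}(O)$ be bounded and continuous on $\overline O$. If $\overline V\ge f$ and $B^u\overline V+C\le0$ in $O$, and $\overline V\ge V^u$ on $\partial O$, then $\overline V\ge V^u$ in $O$.*

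PROOF. (i) By Itô's formula, a solution $V$ dominates the reward of every stopping time, with equality for the hitting time of $\{V=f\}$.

(ii) We use the standard penalization. For bounded $\phi$ and $\lambda\ge0$, the equation $(B^u-\lambda)v=-\phi$ has a bounded solution in $W^{2,p}_{loc}$: mollify the coefficients and $\phi$, and use Lemma 1(iii). By Itô's formula it is unique and $|v|\le\|\phi\|_\infty/(\alpha+\lambda)$.

Put $h=B^uf+C$. The contraction principle with $\lambda=\|h\|_\infty/\varepsilon$ gives a bounded solution of
$$B^uv_\varepsilon+h^+-h^-\min(1,v_\varepsilon^+/\varepsilon)=0 .$$
Since $B^uv_\varepsilon\le0$ on $\{v_\varepsilon<0\}$, we have $v_\varepsilon\ge0$. Moreover $-h^-\le B^uv_\varepsilon+h\le0$, with equality on the right where $v_\varepsilon\ge\varepsilon$. Lemma 1(iii) gives uniform bounds, and a subsequence converges locally uniformly and weakly in $W^{2,p}_{loc}$ to some $v$. Then $f+v$ solves (2), and (i) applies.

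(iii) Let $f_j$ be mollifications of $f$, with reward functions $V^u_j$. Then $V^u_j\to V^u$ uniformly, and
$$B^uV_j^u+C=(B^uf_j+C)1_{\{V_j^u=f_j\}}\le0 .$$
For large $j$ this is uniformly bounded on a given compact subset of $\mathbb R^2\setminus S$, and vanishes on a given compact subset of $\{V^u>f\}$. Apply Lemma 1(iii) and pass to the limit.

(iv) On $O\cap\{V^u>\overline V\}$ we have $B^u(V^u-\overline V)\ge0$. By Itô's formula this set is empty. ∎

Starting from $u^1\in U$, the iteration of [16] repeats two steps.

**Step (1.n).** Put $V^n=V^{u^n}$.

**Step (2.n).** Choose $u^{n+1}\in U$ with $B^{u^{n+1}}V^n=\max_{\gamma\in G}B^\gamma V^n$ a.e.

The choice is possible by measurable selection. We omit the termination rule and call any sequence so obtained a *run*. We write
$$R_n=B^{u^{n+1}}V^n+C,\qquad O_n=\{V^n>f\},\qquad w_n=V^{n+1}-V^n .$$

**REMARK.** Generalized derivatives are necessary here. Suppose that $f$ is admissible and that $V^u\in C^2$ for all $u$, as in Assumption (I) of [16]. Choose a control $u$ which takes each value of a countable dense subset of $G$ on a set of positive measure in every disc. By continuity, $V^u$ solves (2) with every operator $B^\gamma$. By Lemma 2(i) all controls then have the same reward function, so that $V^1=V^*$.

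**LEMMA 3.** *For admissible $f$ we have $w_n\ge0$. Moreover $R_n\ge0$ a.e. on $O_n$, and $R_n\le0$ a.e. outside $O_{n+1}$.*

PROOF. On $O_n$ we have $R_n\ge B^{u^n}V^n+C=0$. As in [16, Lemma 5], Itô's formula under $u^{n+1}$ up to $\tau_{O_n}$ gives $V^n\le V^{n+1}$. Outside $O_{n+1}$ both functions equal $f$, so $R_n=B^{u^{n+1}}V^{n+1}+C\le0$ a.e. there. ∎

## 3. Convergence of the Iteration

**THEOREM 1.** *If $f$ is admissible, then $V^n\uparrow V^*$ pointwise for every run.*

PROOF. Let $V=\lim V^n$. We first show that $R_n^+\to0$ locally in measure. On $\{V=f\}$ we have $R_n\le0$ a.e. by Lemma 3. If $V(z)>f(z)$, some disc $D(z,4r)$ lies in $O_n$ for all large $n$. By Lemma 1(iii) and compactness, $w_n\to0$ in $C^1(\overline{D(z,2r)})$. There $B^{u^{n+1}}w_n=-R_n\le0$, so (1) gives $|\{R_n>t\}\cap D(z,r)|\to0$ for each $t>0$. Countably many such discs cover $\{V>f\}$, which proves the claim.

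Now suppose that $V^u(x_0)-V(x_0)=4e>0$ for some $u$ and $x_0$. Let $v$ denote either $V^u-V^n$ or $V^u-V_j^{u^n}$, where $V_j^{u^n}$ is an approximation from the proof of Lemma 2(iii) lying within $e$ of $V^n$. For small $\kappa\in(0,2e)$, let $\Gamma(v)$ be the set of points at which $v-\kappa|\cdot-y|^2/2$ attains its maximum for some $y\in\overline{D(x_0,1)}$.

At such a point $x$ we have $v(x)\ge2e$ and $\kappa|x-y|^2\le K$. So all the sets $\Gamma(v)$ lie in one compact subset $\Sigma$ of $\{V^u\ge f+e\}$. A.e. on $\Gamma(v)$,
$$\nabla v=\kappa(x-y),\qquad|\nabla v|\le K\sqrt\kappa,\qquad\nabla^2v\le\kappa I .$$
Since $B^uV^u+C=0$ a.e. on $\Sigma$, we can fix $\kappa$, independently of $n$, so that
$$R_n\ge-B^u(V^u-V^n)\ge2\alpha e-K\sqrt\kappa\ge\alpha e\quad\text{a.e. on }\Gamma(V^u-V^n).\tag{3}$$

For $v=V^u-V_j^{u^n}$ we have $B^{u^n}v\ge B^{u^n}V^u+C$. Together with $\nabla^2v\le\kappa I$, this gives $|\nabla^2v|\le K(1+|\nabla^2V^u|)$ a.e. on $\Gamma(v)$. The map $x\mapsto x-\nabla v(x)/\kappa$ is of class $W^{1,p}$ near $\Sigma$ and sends $\Gamma(v)$ onto $\overline{D(x_0,1)}$. The area formula holds for such maps because $p>2$ (see [9]). Hence
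$$\pi\le K\int_{\Gamma(v)}(1+|\nabla^2V^u|)^2dx .$$
So $|\Gamma(v)|$ has a positive lower bound independent of $n$ and $j$.

A point that belongs to $\Gamma(V^u-V^{u^n}_j)$ for infinitely many $j$ belongs to $\Gamma(V^u-V^n)$. The latter set therefore has the same lower bound. With (3), this contradicts the first paragraph. ∎

**THEOREM 2.** *Let $f\in W^{2,\infty}(\mathbb R^2)$. There are $K$ and $\theta>0$ such that $\sup(V^*-V^n)\le Kn^{-\theta}$ for every run. The exponent depends only on the ellipticity constants.*

PROOF. We have $B^{u^{k+1}}w_k=-R_k1_{O_{k+1}}$ a.e., and $|R_k|\le K$ a.e. outside $O_k$. By Lemma 3,
$$B^{u^{k+1}}w_k\le-R_k^++K1_{O_{k+1}\setminus O_k}.$$
Fix $z$ and put
$$e_k=w_k(z)+\|w_k\|_{L^2(D(z,2))}^{1/2}+|(O_{k+1}\setminus O_k)\cap D(z,2)|^{1/2}.$$
The $w_k$ are nonnegative with bounded sum, and the sets $O_{k+1}\setminus O_k$ are disjoint. Hence $\sum e_k^4\le K$.

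By Lemma 2(ii) and interpolation, $\|w_k\|_{W^{1,2}(D(z,2))}\le Ke_k$. So (1) gives
$$|\{R_k>t\}\cap D(z,1)|\le K(e_k/t)^{1/\nu}.$$
The $R_k$ are bounded in $L^p(D(z,1))$. With $\theta=(\frac12-\frac1p)/(8\nu)$, Hölder's inequality yields
$$\|R_k^+\|_{L^2(D(z,1))}\le K\inf_{t>0}\{t+(e_k/t)^{8\theta}\}\le Ke_k^{4\theta}.$$
By Jensen's inequality, $\overline R=n^{-1}\sum_{k\le n}R_k^+$ has norm at most $Kn^{-\theta}$ in $L^2(D(z,1))$, uniformly in $z$.

For any $u$, Itô's formula and $V^k\ge f$ give $V^u-V^k\le E^u\int_0^\infty e^{-\alpha t}R_k^+(X_t)\,dt$. Averaging over $k\le n$ and using $V^k\le V^n$ and Lemma 1(ii), we obtain
$$V^u-V^n\le E^u\int_0^\infty e^{-\alpha t}\,\overline R(X_t)\,dt\le Kn^{-\theta}.\qquad∎$$

## 4. Three Local Problems

In the rest of the paper
$$G=\{\gamma=\gamma^*:\ I\le\gamma\le4I\},\qquad\sigma=\sqrt{2\gamma},\qquad b=0,\tag{4}$$
so that $B^\gamma v=\gamma:\nabla^2v-\alpha v$. Any two actions satisfy $|\gamma-\gamma'|^2\le18$.

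For an invertible symmetric $M$, the unique maximizer of $\gamma:M$ is $I$ plus three times the projection on the positive eigenspace of $M$. Hence, if $M_*=\mathrm{diag}(s_1,-s_2)$ with $s_1,s_2\ge1/4$, then for any symmetric $M$ every maximizer $\gamma$ of $\gamma:M$ satisfies
$$|\gamma-\mathrm{diag}(4,1)|\le K|M-M_*|.\tag{5}$$
Indeed, the projection is Lipschitz on $|M-M_*|\le1/8$, and $G$ is bounded.

We call $\gamma_{\rm rad}(x)=I+3xx^*/|x|^2$ the attracting control. For $x\ne0$, direct computation gives
$$\gamma_{\rm rad}:\nabla^2|x|^{3/4}=0,\qquad\gamma:\nabla^2|x|^{-3}\ge0\quad(\gamma\in G).\tag{6}$$

The first problem describes an isolated spike. Fix a smooth radial function $\chi$ which equals $1$ for $|x|\le1$ and $0$ for $|x|\ge2$, and which is strictly decreasing and real analytic in $|x|\in(1,2)$. Let $\rho,\beta>0$ and $v^1=4I$. Given $v^k$, let $Y^k$ be the bounded solution, provided by Lemma 2, of
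$$\max\{v^k:(\nabla^2Y-4I)+3-\beta Y,\ \chi(x/\rho)-Y\}=0 ,$$
and let $v^{k+1}$ maximize $\gamma:(\nabla^2Y^k-4I)$ a.e.

**LEMMA 4.** *The maximizers $v^{k+1}$ are unique a.e. There are radii $2\rho=r_0\le r_1\le\cdots$, depending on $\rho$ and $\beta$, with the following properties.*

(i) *$\{Y^k>0\}=D(0,r_k)$ for $k\ge1$.*

(ii) *$v^{k+1}=\gamma_{\rm rad}$ a.e. on $\{2\rho<|x|<r_k\}$ for $k\ge0$.*

(iii) *For each $k$, $r_k\to0$ as $\rho\to0$, uniformly in $\beta$.*

PROOF. Write $r=|x|$. Suppose inductively that $v^k$ has radial and tangential eigenvectors, with eigenvalues $a_1(r)$ and $a_2(r)$, and is a multiple of $I$ for $r>r_{k-1}$. By uniqueness $Y=Y^k$ is radial. The running reward is negative, so $0\le Y\le1$.

Take $s>0$ such that
$$s^2\big(\log(s/r_{k-1})-\tfrac12\big)\ge1.\tag{7}$$
Put $\overline Y=\frac12(r^2-s^2)+s^2\log(s/r)$ for $r\le s$, and $\overline Y=0$ for $r>s$. On $r>r_{k-1}$ this function is nonnegative and $C^{1,1}$, with Laplacian at most $2$. It is at least $1$ at $r=r_{k-1}$. By Lemma 2(iv), $Y=0$ for $r\ge s$.

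In the continuation set $\{Y>\chi(\cdot/\rho)\}$ we have
$$a_1(Y''-4)=a_2(4-Y'/r)-3+\beta Y.\tag{8}$$
The obstacle is nonincreasing in $r$. If $Y$ were not, it would have a local maximum at some $r>0$ in the continuation set. Near that point (8) gives $Y''>4$, which is impossible. So $Y'\le0$, and $\{Y>0\}$ is a disc $D(0,r_k)$ with $2\rho\le r_k\le s$. The argument of Lemma 3 gives $Y^k\ge Y^{k-1}$ for $k\ge2$, whence $r_k\ge r_{k-1}$.

The tangential eigenvalue $Y'/r-4$ of $\nabla^2Y-4I$ is negative. By (8), the radial eigenvalue is positive a.e. in the continuation set. In the contact set $Y''$ equals a.e. the second derivative of the obstacle, which differs from $4$ a.e. by analyticity. Thus $v^{k+1}$ is unique a.e. and has the required form. It equals $\gamma_{\rm rad}$ on $2\rho<r<r_k$ and $I$ on $r>r_k$.

Finally, any fixed $s>0$ satisfies (7) once $r_{k-1}$ is small. This proves (iii) by induction. ∎

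The second lemma says that a row of spikes, each surrounded by the attracting control, is hit almost at once, however small $\rho$ may be.

**LEMMA 5.** *For $A\ge1$ and $\delta>0$ there is $r^*(A,\delta)>0$ with the following property. Let $0<2\rho\le r\le r^*$. Let $Z$ be a finite subset of $\{x_1=0\}$ such that each point of $\{0\}\times[-1,1]$ is within $Ar$ of $Z$. Suppose that $u=\gamma_{\rm rad}(\cdot-z)$ a.e. on $\{2\rho<|x-z|<r\}$ for each $z\in Z$. Then, for $X_0=0$, there is a stopping time $\tau\le\tau_{(-1,1)^2}$ with*
$$E\tau\le\delta,\qquad P(\operatorname{dist}(X_\tau,Z)\le\rho)\ge1-\delta .$$

PROOF. By (6), under any control, a process within $2As$ of $z$ reaches $\overline{D(z,s)}$ before leaving $D(z,4As)$ with probability at least $(2A)^{-3}-(4A)^{-3}$. Again by (6), under $u$ a process within $r/2$ of $z\in Z$ reaches $\overline{D(z,2\rho)}$ no later than it leaves $D(z,r)$ with probability at least $1-2^{-3/4}$.

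Use the first statement with $s=r/2$, then the second, and then the first with $s=\rho$. We find that a process within $Ar$ of $z$ reaches $\overline{D(z,\rho)}$ before leaving $D(z,2Ar)$ with probability at least some $\pi_0=\pi_0(A)>0$. Call such an attempt a trial.

Assume $2Ar<\sqrt r$. Let $\tau_0$ be the exit time from $(-\sqrt r,\sqrt r)\times(-1,1)$. Let $\tau$ be the smaller of $\tau_0$ and the hitting time of $\{\operatorname{dist}(\cdot,Z)\le\rho\}$. The coordinates of $X$ are martingales whose quadratic variations grow at rates between $2$ and $8$. Hence $E\tau_0\le r/2$, and exit through a short side has probability at most $4r$.

Begin a trial at time $0$. After each failure, wait until $X$ returns to $\{x_1=0\}$, and begin another trial if $\tau_0$ has not occurred. A long side can be reached only during a wait. A given wait starts in $\{|x_1|\le2Ar\}$, so it reaches $|x_1|=\sqrt r$ with probability at most $2A\sqrt r$. For every integer $m\ge1$, the strong Markov property gives
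$$P(\operatorname{dist}(X_\tau,Z)>\rho)\le4r+2Am\sqrt r+(1-\pi_0)^m .$$
Choose $m$ first and then $r^*$. ∎

The third lemma identifies the greedy action between two rows. Put
$$T=(0,1)\times(-L,L),\qquad T^+=(-\delta,1+\delta)\times(-L-2,L+2).$$

**LEMMA 6.** *For each $\varepsilon>0$ there are $L\ge1$ and $\delta\in(0,1/8)$ with the following property. Let $\mu\in\{1,4\}$ and $H_*=\mathrm{diag}(m_1,m_2)$, where $m_1,m_2\ge1$ and $m_1+m_2\le3$. Let a control $u$, a symmetric matrix function $H$, a function $q$ and $W\in W^{2,p}(T)$ satisfy:*

(i) *$\|u-\mathrm{diag}(\mu,4)\|_{L^2(T)}+\|H-H_*\|_{L^2(T)}+\|q-3\|_{L^2(T)}\le\delta$;*

(ii) *$0\le W\le1+\delta$ in $T$, and $W\ge1-\delta$ on $\{0,1\}\times[-L,L]$;*

(iii) *$u:(\nabla^2W-H)+q\le0$ a.e. in $T$, with equality a.e. in $O=T\cap\{\delta<x_1<1-\delta,\ W>\delta\}$.*

*Then every control $u'$ which maximizes $\gamma:(\nabla^2W-H)$ a.e. in $T$ satisfies*
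$$\int_{T^+}|u'-\mathrm{diag}(4,1)|^2dx\le\varepsilon|T^+| .$$

PROOF. Put $t=m_1+(4m_2-3)/\mu$, so that $0<t\le3m_2\le6$. Let $\Theta=1-\frac t2x_1(1-x_1)$. Then $1/4\le\Theta\le1$ in $T$, and
$$M_*:=\nabla^2\Theta-H_*=\mathrm{diag}\big((4m_2-3)/\mu,\ -m_2\big),\qquad\mathrm{diag}(\mu,4):M_*+3=0 .$$
Let $h=W-\Theta$, so that $|h|\le1$. By (i) and (iii) there is $\phi$ with $\|\phi\|_{L^2(T)}\le K\delta$ such that $u:\nabla^2h\le\phi$ in $T$, with equality in $O$.

The function
$$\Psi=2\cos(x_1-\tfrac12)\,\frac{\cosh(x_2/2)}{\cosh(L/2)}$$
is positive in $T$ and at least $1$ on its short sides. It satisfies $\mathrm{diag}(\mu,4):\nabla^2\Psi\le0$, so the positive part of $u:\nabla^2\Psi$ has $L^2(T)$ norm at most $K\delta$.

On the long sides of $T$ we have $h\ge-\delta$. On the part of $\partial O$ off the short sides, either $W=\delta$ or $x_1\in\{\delta,1-\delta\}$, and in both cases $h\le4\delta$. Apply Itô's formula and Lemma 1(ii) to $h+\Psi$ in $T$ and to $h-\Psi$ in $O$. Since $h<0$ where $W\le\delta$, we get
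$$|h|\le\Psi+K_L\delta\quad\text{on }T\cap\{\delta<x_1<1-\delta\}.$$

Write $T_s=(s,1-s)\times(-(1-s)L,(1-s)L)$, and take $s\in(\delta,1/8)$. On $T_s$ we have
$$|h|\le\xi:=4e^{-sL/2}+K_L\delta .$$
If $\xi\le1/8$, then $W\ge1/8$ on $T_s$, so $T_s\subset O$. Cover $T_{3s}$ by discs of radius $s$ centred in it, whose doubles have bounded overlap. Lemma 1(iii) gives
$$\int_{T_{3s}}|\nabla^2h|^2dx\le K_s(\delta^2+L\xi^2).$$
Now $\nabla^2W-H-M_*=\nabla^2h-(H-H_*)$, and $|T^+\setminus T_{3s}|\le K(sL+1)$. By (5),
$$\frac1{|T^+|}\int_{T^+}|u'-\mathrm{diag}(4,1)|^2dx\le K_s(\delta^2+\xi^2)+K(s+1/L).$$
Choose $s$ small, then $L$ large, and then $\delta$ small. ∎

## 5. Arbitrarily Slow Convergence

Fix $\alpha>0$ and a nondecreasing function $\omega:(0,1]\to(0,\infty)$ such that $\omega(s)/s\to\infty$ as $s\to0$. An example is $\omega(s)=s\log(e/s)$. Put
$$\|f\|_{1,\omega}=\sup|f|+\sup|\nabla f|+\sup_{0<|x-y|\le1}\frac{|\nabla f(x)-\nabla f(y)|}{\omega(|x-y|)} .$$
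We first stall the iteration for any finite number of steps, with data bounded independently of that number.

**PROPOSITION 1.** *Consider the model (4). For each open disc $\Delta$ there are $K_\Delta,\kappa_\Delta>0$ with the following property. For every $N\ge1$ there are $f,C\in C_c^\infty(\Delta)$ such that:*

(i) *$\|f\|_{1,\omega}+\|C\|_{C^2}\le K_\Delta$;*

(ii) *every $V^u$ has compact support in $\Delta$;*

(iii) *every run with $u^1\equiv4I$ satisfies $\int_\Delta(V^*-V^N)\,dx\ge\kappa_\Delta$.*

PROOF. We may take $\Delta=D(0,7\lambda)$. Let $Q=(-\lambda,\lambda)^2$.

*Part 1. The form of the data.* A *background* is a matrix function $H(x)=\mathrm{diag}(m_1(x_1),m_2(x_2))$, where each $m_i$ is smooth, has values in $[1,4]$, and equals $4$ outside $(-\lambda,\lambda)$. Put $\Omega(H)=\{\operatorname{tr}H<3\}$, an open subset of $Q$.

Fix $\zeta\in C_c^\infty(D(0,6\lambda))$ equal to $1$ on $D(0,5\lambda)$. For a background $H$ let
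$$F=\zeta\cdot(\Phi_1(x_1)+\Phi_2(x_2)),\qquad\Phi_i''=-m_i,\quad\Phi_i(0)=\Phi_i'(0)=0 .$$
The $C^2$ norm of $F$ is bounded independently of $H$. So we can fix $c\in C_c^\infty(\Delta)$, independently of $H$, such that $c\le3$, $c=3$ on $D(0,4\lambda)$, and $c+\gamma:\nabla^2F\le0$ for $|x|\ge5\lambda$ and all $\gamma$.

Our data will be
$$f=F+g,\qquad C=\alpha F+c,\qquad\text{where }g\in C_c^\infty(Q),\quad0\le g\le\lambda^2,\quad\|g\|_{1,\omega}\le1 .$$
Then (i) holds. By Lemma 2, $W^u=V^u-F$ is the reward function for the stopping reward $g$ and the running reward $k^u=c+u:\nabla^2F$. We have
$$k^u=3-u:H\in[-29,1]\ \text{ on }D(0,4\lambda),\qquad k^u\le0\ \text{ outside }\Omega(H),\tag{9}$$
and $k^u\le-2$ on $D(0,4\lambda)\setminus Q$.

Consider the $C^{1,1}$ function equal to $2\lambda^2-|x|^2/4$ for $|x|\le2\lambda$, and to $((4\lambda-|x|)^+)^2/4$ otherwise. By these bounds and Lemma 2(iv), it dominates every $W^u$. Since $W^u\ge0$, this proves (ii).

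Use the constant control $I$ and stop at $\tau_Q$. Lemma 1(ii) gives
$$W^I\ge E\int_0^{\tau_Q}e^{-\alpha t}dt-K\|H-I\|_{L^2(Q)}\quad\text{on }Q .$$
Hence there are $\kappa_\Delta,\eta>0$, independent of $H$ and $g$, such that
$$\int_QW^Idx\ge2\kappa_\Delta\quad\text{whenever }\|H-I\|_{L^2(Q)}\le2\eta.\tag{10}$$
We decrease $\eta$ so that $\eta\le\lambda^2$ and $2\eta|Q|\le\kappa_\Delta$. It suffices to choose $H$ as in (10), and $g$, so that $W^{u^N}\le2\eta$ for every run from $4I$.

*Part 2. The choice of $H$ and $g$.* Put $\gamma_1=4I$, $\gamma_n=\mathrm{diag}(4,1)$ for even $n$, and $\gamma_n=\mathrm{diag}(1,4)$ for odd $n\ge3$. By Lemma 1(ii), fix $K_0\ge1$ such that
$$2E\int_0^\infty e^{-\alpha t}|\phi(X_t)|\,dt\le K_0\|\phi\|_{L^2(\mathbb R^2)} .$$

Set $\eta_{N+1}=\eta$, and take a background $H_{N+1}$ with $\|H_{N+1}-I\|_{L^2(Q)}\le\eta$. For $n=N,N-1,\dots,1$, in this order, we construct *generation* $n$. It consists of a background $H_n$, a sum of spikes $g_n$ and a tolerance $\eta_n$. We write $\Omega_n=\Omega(H_n)$.

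We describe odd $n$. For even $n$ the two coordinates are interchanged, here and in Part 3. With this convention $\gamma_n=\mathrm{diag}(\mu,4)$ and $\gamma_{n+1}=\mathrm{diag}(4,1)$ in all cases. The parameters below depend on $n$, and carry an index when necessary.

(a) Take $L$ and $\delta$ from Lemma 6 for $\varepsilon=\eta_{n+1}^2/(2|Q|)$.

(b) Fix $A\ge8$ so large that
$$18^2|T^+|/A\le\delta^2/16,\qquad2\cdot18^2|Q|/A\le\eta_{n+1}^2/4 .$$

(c) By Lemma 4(iii), fix $\rho$ so small that $r_{n-1}(\rho,\beta)<\min\{\delta/A,\ r^*(A,\delta/31)\}$ for all $\beta>0$.

(d) Let $\ell>0$ be a scale, to be fixed in (e). Put $\beta=\alpha\ell^2$, $r=r_{n-1}(\rho,\beta)$ and
$$Z=\{0,1\}\times\big(Ar\mathbb Z\cap[-L-1,L+1]\big).$$
Let $J$ be the set of $x\in T^+$ such that $|x_i-z_i|<3r$ for some $i\in\{1,2\}$ and $z\in Z$. Its vertical strips occupy a fraction at most $12r\le12/A$ of $T^+$, and its horizontal strips a fraction at most $6/A$. So $|J|\le18|T^+|/A$.

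Divide the plane into a rectangular grid of translates $y+\ell T^+$. Those whose closures lie in $\Omega_{n+1}$ are the *tiles* of generation $n$. In each tile, the points $z\in y+\ell Z$ are the *centres*, and the discs $D(z,\ell r)$ are the *cells*. Define
$$g_n(x)=\sum_{\text{centres }z}\ell^2\chi\Big(\frac{x-z}{\ell\rho}\Big).$$
Each term vanishes outside its cell.

Obtain $H_n$ from $H_{n+1}$ by raising $m_i$ smoothly to $4$ on the intervals $|x_i-z_i|\le2\ell r$, for $i=1,2$ and all centres $z$. Leave $m_i$ unchanged outside the intervals $|x_i-z_i|<3\ell r$. Then $\Omega_n\subset\Omega_{n+1}$, and $H_n=4I$ on each doubled cell $D(z,2\ell r)$. In each rectangle of the grid, $H_n=H_{n+1}$ outside $y+\ell J$.

(e) Fix $\ell$ so small that all of the following hold:

* $\ell^2\le\eta_{n+1}$, $\beta\le1$, and $2\ell$ is at most the radius of every cell of a generation $j>n$.
* The grid rectangles meeting $Q$ have total area at most $2|Q|$. By (b), this gives $\|H_n-H_{n+1}\|_{L^2(Q)}\le\eta_{n+1}/2$.
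* The part of $\Omega_{n+1}$ not covered by tiles has measure at most $\eta_{n+1}^2/36$.
* On each tile, $|T|^{1/2}(\operatorname{osc}H_{n+1}+2\beta)\le\delta/4$.
* $\|g_n\|_{1,\omega}\le2^{-n}$.

The last condition is where the hypothesis on $\omega$ is needed. The terms of $g_n$ have disjoint supports, so $|\nabla g_n|\le K_\rho\ell$ and $|\nabla^2g_n|\le K_\rho$. Hence $\|g_n\|_{1,\omega}\le K_\rho(\ell+\sup_{s\le\ell}s/\omega(s))$. This tends to $0$ with $\ell$, because $\rho$ was chosen before $\ell$.

(f) Put $\eta_n=\min\{\eta_{n+1}/2,\ \delta\ell/8,\ \delta\ell^2/K_0\}$.

Finally let $H=H_1$ and $g=g_1+\dots+g_N$. If $k<n$, the tiles of generation $k$ lie in $\Omega_{k+1}\subset\Omega_n$, so they miss the doubled cells of generation $n$. In particular all cells are disjoint, and $0\le g\le\eta\le\lambda^2$. From (e) and (f),
$$\|H-H_n\|_{L^2(Q)}\le\eta_n\quad(n\le N+1),\qquad g_1+\dots+g_{n-1}\le\eta_n\le\delta_n\ell_n^2\quad(n\le N).\tag{11}$$
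Thus $H$ and $g$ meet the requirements of Part 1, including the hypothesis of (10).

*Part 3. The run.* Take any run from $4I$ and put $W^n=V^n-F$. On $Q$, Step (2.n) maximizes $\gamma:(\nabla^2W^n-H)$. Let $v_j^k$ and $Y_j^k$ be the functions of Lemma 4 for the parameters $\rho_j,\beta_j$. We prove by induction on $n\le N$ that
$$\|u^n-\gamma_n\|_{L^2(\Omega_n)}\le\eta_n,\tag{12}$$
$$u^n(x)=v_j^n\big((x-z)/\ell_j\big)\quad\text{a.e. on the cell of each centre $z$ of each generation }j\ge n.\tag{13}$$
Both hold for $n=1$. Assume them for $n$; unindexed parameters now belong to generation $n$.

Let $\widetilde W$ be the reward function for the control $u^n$, the running reward $k^{u^n}$ and the stopping reward $g_1+\dots+g_n$. By (9), $k^{u^n}\le0$ outside $\Omega_n$. Since $\operatorname{tr}\gamma_n\ge5$, on $\Omega_n$ we have
$$k^{u^n}\le3-\operatorname{tr}u^n\le2|u^n-\gamma_n| .$$
The stopping reward is at most $\ell^2$, so (12) gives
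$$0\le\widetilde W\le\ell^2+K_0\eta_n\le(1+\delta)\ell^2.\tag{14}$$

We first show that the generations $j>n$ have no effect outside their cells. Let $x_0$ lie in such a cell, of radius $s$. On $D(x_0,s)$ we have $H=4I$ and $g_1+\dots+g_n=0$. There $|x-x_0|^2/2$ is a supersolution, because $\gamma:(I-4I)+3<0$. Its boundary value is $s^2/2\ge2\ell^2$. By (14) and Lemma 2(iv), $\widetilde W(x_0)=0$. It follows that
$$W^n(x)=\widetilde W(x)+\sum_{j>n}\ \sum_{z}\ell_j^2\,Y_j^n\big((x-z)/\ell_j\big),\tag{15}$$
where $z$ ranges over the centres of generation $j$.

Indeed, since $n\le j-1$, each term of the sum vanishes outside its cell by Lemma 4(i). The right side solves the free boundary problem for $W^n$ inside these cells by (13), and outside them by the definition of $\widetilde W$. So Lemma 2(i) gives (15). The uniqueness of the maximizers in Lemma 4 now gives (13) for $n+1$.

Next take a tile $y+\ell T^+$ of generation $n$. By (15), $W^n=\widetilde W$ there. We apply Lemma 6 with
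$$W=\ell^{-2}\widetilde W(y+\ell\,\cdot),\qquad u=u^n(y+\ell\,\cdot),\qquad q=3-\beta W,\qquad H_*=H_{n+1}(y),$$
and with the matrix function $H(y+\ell\,\cdot)$. The matrix $H_*$ is allowed because $y\in\Omega_{n+1}$. We check the three hypotheses.

For (i), the tile lies in $\Omega_n$ apart from $y+\ell J$. By (11), (12) and (14), the sum of the three norms is at most
$$2\eta_n/\ell+2(18|J|)^{1/2}+|T|^{1/2}(\operatorname{osc}H_{n+1}+2\beta)\le\frac\delta4+\frac\delta2+\frac\delta4 .$$

For (ii), the bounds in $T$ are (14). By Brownian scaling, $W$ is a reward function for the control $u$ and the discount rate $\beta\le1$. Its stopping reward is nonnegative, and equals $1$ within distance $\rho$ of $Z$. By (13) with $j=n$ and Lemma 4(ii), the control $u$ is attracting on $2\rho<|x-z|<r$ for each $z\in Z$. So Lemma 5 applies, after translation, at every $x_0\in\{0,1\}\times[-L,L]$, with $\delta/31$ in place of $\delta$. Since $\ell\le\lambda$, the unscaled process stays in $D(0,4\lambda)$ until the stopping time of that lemma. By (9),
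$$W(x_0)\ge P(\operatorname{dist}(X_\tau,Z)\le\rho)-(\beta+29)E\tau\ge1-\delta .$$

For (iii), use the free boundary problem for $W$. On $T\cap\{\delta<x_1<1-\delta\}$ the spikes of generation $n$ vanish, so by (11) the rescaled stopping reward is at most $\delta$ there.

Summing the conclusion of Lemma 6 over the tiles, we obtain
$$\int_{\Omega_{n+1}}|u^{n+1}-\gamma_{n+1}|^2dx\le\varepsilon|Q|+18\cdot\frac{\eta_{n+1}^2}{36}=\eta_{n+1}^2 .$$
This is (12) for $n+1$, and the induction is complete.

For $n=N$ the sum in (15) is empty. So $W^N\le2\ell_N^2\le2\eta$ by (14). With (10), this proves assertion (iii) of the proposition. ∎

We now place these problems side by side.

**THEOREM 3.** *Consider the model (4), with $\alpha$ and $\omega$ as above. Let $\{\varepsilon_n\}$ be any sequence of positive numbers tending to $0$. There are $f$ with $\|f\|_{1,\omega}<\infty$ and $C\in C^2(\mathbb R^2)$, both vanishing outside the unit disc and infinitely differentiable off the origin, such that every run with $u^1\equiv4I$ satisfies $V^n\uparrow V^*$ and*
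$$\sup_{D(0,1)}(V^*-V^n)\ \ge\ \frac1\pi\int_{D(0,1)}(V^*-V^n)\,dx\ \ge\ \varepsilon_n\qquad\text{for all }n\ge1 .$$

PROOF. Take disjoint discs $\Delta_j\subset D(0,1)\setminus\{0\}$ which shrink to the origin. Put $t_j=2^{-j}/K_{\Delta_j}$ and $e_j=t_j\kappa_{\Delta_j}$. These numbers do not depend on the number of steps in Proposition 1. So we can choose $N_1<N_2<\cdots$ such that $\pi\varepsilon_n\le e_{j+1}$ for all $n>N_j$.

Let $f_j,C_j$ be the data of Proposition 1 for $\Delta_j$ and $N_j$, with reward functions $V_j^u$. Define
$$f=\sum_jt_jf_j,\qquad C=\sum_jt_jC_j .$$
These functions have the stated regularity. In particular $f$ is admissible, so $V^n\uparrow V^*$ by Theorem 1.

For every control, $V^u=\sum_jt_jV_j^u$. For partial sums this follows from the disjointness of the supports and Lemma 2(i), and it passes to the uniform limit. Outside $\Delta_j$ we have $V_j^u=0$, so every action is greedy there for the $j$-th problem. Hence a run for $(f,C)$ is also a run for each $(f_j,C_j)$. By Proposition 1 and Lemma 3,
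$$\int_{D(0,1)}(V^*-V^n)\,dx\ge e_j\qquad(n\le N_j).$$
For $N_j<n\le N_{j+1}$ the integral is therefore at least $e_{j+1}\ge\pi\varepsilon_n$. For $n\le N_1$ it is at least $e_1$. Multiplying $f$ and $C$ by a large constant, which does not change the runs, takes care of these finitely many indices. ∎

On the whole plane even uniform convergence can fail.

**COROLLARY 1.** *In the model (4) there are $f,C\in C^\infty(\mathbb R^2)$ with $\|f\|_{1,\omega}+\|C\|_{C^2}<\infty$, and $\kappa>0$, such that every run with $u^1\equiv4I$ satisfies $\sup_{\mathbb R^2}(V^*-V^n)\ge\kappa$ for all $n$.*

PROOF. Take the data of Proposition 1 for the unit disc and $N=j$, translate them by $(4j,0)$, and sum over $j\ge1$. The sum is locally finite, and Lemma 2(i) again gives $V^u=\sum_jV_j^u$. As above, at step $n$ the error has integral at least $\kappa_{D(0,1)}$ over the $n$-th disc. ∎

**REMARK.** Theorem 1 does not extend to all bounded Borel stopping rewards. In the model (4) take $C=0$ and $f=1_{\{0\}}$. Planar Brownian motion does not hit points, so the control $4I$ has reward function $f$. Its derivatives vanish off the origin, and hence $u^n\equiv4I$ is a run. By (6), the attracting control reaches the origin with positive probability from any point. Thus $V^*>0=V^n$ off the origin for every $n$.
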